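\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Xa}{\mathcal{X}}

\begin{document}

\title{Matrix product moments in normal variables: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a centered real Gaussian vector with covariance matrix $P$, and let $\Xa=XX'$. Bishop and Del Moral obtained a recursion and polynomial formulae for the expectations of products of $\Xa$ and $P$, monotone properties of weighted sums of these expectations, and a non commutative binomial formula with Loewner estimates for $\EE[(\Xa-P)^n]$. We give a short, self-contained proof of both of their main theorems. It uses one Gaussian integration by parts and elementary counting. It also improves their constants, and gives the optimal constant in the monotone property of the polynomial coefficients.

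\medskip
\noindent\emph{Keywords}: rank one Wishart matrices, central matrix moments, Gaussian integration by parts, Loewner order.

\noindent\emph{Mathematics Subject Classification}: 15B52, 60B20, 05A10.
\end{abstract}

\section{Introduction}

Throughout, $X$ is a centered Gaussian column vector in $\RR^r$ with a possibly singular covariance matrix $P$, and $\Xa:=XX'$. Inequalities between symmetric matrices refer to the Loewner order, $P^0=I$ is the identity matrix, and $\NN=\{0,1,\ldots\}$.

The case $P=I$ shows what to expect. The ordinary binomial theorem then writes the central moments of $\Xa$ as alternating sums of the matrices $\binom{m+n}{n}\EE(\Xa^m)$. The chi-square moments give the ratio of two consecutive terms: for $m\geq1$ and $n\geq 0$,
\begin{equation}\label{iso}
\binom{m+n+1}{n}\,\EE(\Xa^{m+1})=\frac{(2m+r)(n+1)}{m+1}\,\binom{m+n+1}{n+1}\,\EE(\Xa^{m}).
\end{equation}
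This ratio exceeds one, so grouping the terms in pairs bounds a central moment by the corresponding raw moment.

For a general covariance, $\Xa$ and $P$ do not commute. Bishop and Del Moral~\cite{BDM} found the matrices that replace the binomial terms, expanded them in powers of $P$, and proved an inequality that replaces (\ref{iso}). The aim of this article is to prove these results directly. The inequality we obtain has the constant of (\ref{iso}) with $r$ set to $0$. Section~\ref{sec-comp} compares the proofs and discusses related work.

\subsection{Statement of the main results}

For $v\in\NN^m$ put $|v|:=v_1+\dots+v_m$, let $v_{-i}$ be $v$ with its $i$-th coordinate deleted, and set $V_{m,n}:=\{v\in\NN^m:|v|=n\}$. For $m\geq 1$, the matrix product moments of~\cite{BDM} and their weighted sums are
$$
M(v):=\EE\left[(\Xa P^{v_1})\cdots(\Xa P^{v_m})\right]
\quad\mbox{and}\quad
W(m,n):=\sum_{v\in V_{m,n}}(1+v_m)\,M(v).
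$$

\begin{theo}\label{theo-1}
Let $m,n,p\in\NN$ and $v\in V_{m,n}$. If $m\geq1$, then
\begin{equation}\label{rec}
M(v,p)=P^{p+1}\Big[\tr(M(v))\,I+2\sum_{1\leq i\leq m}M(v_{-i},v_i)\Big].
\end{equation}
For all $m\geq 0$,
\begin{equation}\label{poly}
M(v,p)=\sum_{0\leq q\leq m+n}\rho^M_{m,n}(v,q)\,P^{1+p+q}
\quad\mbox{and}\quad
W(m+1,n)=\sum_{0\leq q\leq m+n}\rho^W_{m,n}(q)\,P^{1+q},
\end{equation}
where the coefficients are non negative and are given explicitly, in terms of the traces of the powers of $P$, by (\ref{rhoM}), (\ref{rhoW}) and (\ref{cycles}). For $m\geq1$ and $0\leq q\leq m+n$,
\begin{equation}\label{mono}
\rho^W_{m,n}(q)\geq\frac{2m(n+1)}{m+1}\,\rho^W_{m-1,n+1}(q)
\quad\mbox{and}\quad
W(m+1,n)\geq\frac{2m(n+1)}{m+1}\,W(m,n+1).
\end{equation}
The first inequality is an equality when $q=m+n$.
\end{theo}

This is theorem 1.1 of~\cite{BDM}, with the same coefficients. The constant there is $2(1-\frac1{n+2})$, and
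\begin{equation}\label{const}
\frac{2m(n+1)}{m+1}\;\geq\; n+1\;\geq\;2\Big(1-\frac1{n+2}\Big).
\end{equation}

\begin{theo}\label{theo-2}
For every $n\geq0$,
\begin{equation}\label{binom}
\EE\left[(\Xa-P)^n\right]=(-1)^nP^n+\sum_{0\leq k<n}(-1)^k\,W(n-k,k).
\end{equation}
Moreover,
\begin{equation}\label{est}
\begin{aligned}
\EE\left[(\Xa-P)^{2n}\right]&\leq\EE\left[\Xa^{2n}\right]-(2n-1)P^{2n}-\sum_{1\leq k<n}\Big(1-\frac1{2k}\Big)W(2(n-k)+1,2k-1),\\
\EE\left[(\Xa-P)^{2n+1}\right]&\leq\EE\left[\Xa^{2n+1}\right]-P^{2n+1}-\sum_{1\leq k\leq n}\Big(1-\frac1{2k}\Big)W(2(n+1-k),2k-1).
\end{aligned}
\end{equation}
\end{theo}

This is theorem 1.2 of~\cite{BDM}, with $1-\frac1{2k}\geq\frac12$ in place of $\frac14$. The matrices $W$ are positive semi-definite by (\ref{poly}), so (\ref{est}) implies the estimates stated there. In particular, $\EE[(\Xa-P)^n]\leq\EE[\Xa^n]-P^n$ for all $n\geq1$.

The recursion (\ref{rec}) and the first formula in (\ref{poly}) are proved in section~\ref{sec-M}. Formula (\ref{binom}) and the second formula in (\ref{poly}) are proved in section~\ref{sec-W}, and the inequalities (\ref{mono}) and (\ref{est}) in section~\ref{sec-est}.

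\subsection{Some notation}

We write $[m]:=\{1,\ldots,m\}$ and $(m)_k:=m(m-1)\cdots(m-k+1)$, so that $(m)_0=1$ and $(m)_k=0$ for $k>m\geq 0$. The unit vectors of $\NN^m$ are $e_1,\ldots,e_m$. For $v\in\NN^m$ and a set $A\subset[m]$ with $|A|$ elements, let $v(A):=\sum_{i\in A}v_i$, and let $v_{-A}$ be $v$ with the coordinates in $A$ deleted. Define the non negative quantities
$$
s_v(x):=\prod_{1\leq i\leq m}x'P^{v_i}x,\qquad t_v:=\EE[s_v(X)],\qquad \tau(m,n):=\sum_{v\in V_{m,n}}t_v .
$$
For the empty sequence $t_\emptyset=1$, so $\tau(0,n)=1_{n=0}$. We put $\tau(m,n):=0$ when $m<0$ or $n<0$. The coefficients in (\ref{poly}) are
\begin{align}
\rho^M_{m,n}(v,q)&:=\sum_{A\subset[m]\,:\;|A|+v(A)=q}2^{|A|}\,|A|!\;t_{v_{-A}},\label{rhoM}\\
\rho^W_{m,n}(q)&:=\sum_{k,l\geq0\,:\;k+l=q}2^k\,(m)_k\binom{q+1}{l}\,\tau(m-k,n-l).\label{rhoW}
\end{align}
In~\cite[(15)]{BDM}, the sum (\ref{rhoM}) runs over the $(m-k)!$ orderings of the complement of $A$, where $k=|A|$, each with weight $2^k(m)_k/(m)_{m-k}$. These weights add up to $2^kk!$, so the definitions agree.

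\section{Some preliminary results}

\subsection{Two elementary identities}

Since $\Xa Q\Xa=(X'QX)\,\Xa$ for any matrix $Q$, for all $m,p\geq0$ and $v\in\NN^m$ we have
\begin{equation}\label{rank1}
M(v,p)=\EE\left[s_v(X)\,XX'\right]P^p,\quad\mbox{and therefore}\quad \tr(M(v,p))=t_{(v,p)}.
\end{equation}
The only property of the normal law that we need is integration by parts. If $F:\RR^r\to\RR^r$ is a polynomial map with Jacobian matrix $DF=(\partial_jF_i)_{i,j}$, then
\begin{equation}\label{ibp}
\EE\left[F(X)\,X'\right]=\EE\left[DF(X)\right]P.
\end{equation}
For $P=I$ this is, entry by entry, the identity $\EE[Zf(Z)]=\EE[\frac{df}{dz}(Z)]$ for a standard normal variable $Z$. For general $P$, apply that case to $z\mapsto F(P^{1/2}z)$ and multiply on the right by $P^{1/2}$.

\subsection{Comparisons with existing literature}\label{sec-comp}

The only earlier proof of the two theorems that we know of is the one in~\cite{BDM}; see also the lecture notes~\cite{BDN} for related formulae. We keep its plan: iterate the recursion, deduce the inequality for $\rho^W$ from an inequality for $\tau$, and pair the terms of (\ref{binom}). Three steps become much shorter.

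\begin{itemize}
\item In~\cite{BDM}, the recursion comes from the trace formula of Letac and Massam~\cite{LM}, which is first lifted to matrices and then decomposed along cycles. Here it is one application of (\ref{ibp}), and the trace formula that is needed follows from it.

\item In~\cite{BDM}, the binomial formula rests on extended binomial coefficients, a backward recursion for them, and an almost sure expansion proved by induction. Here it is the observation that $W(m,k)$ is the expected sum of all the words with $m$ letters $\Xa$ and $k$ letters $P$.

\item In~\cite[section 5]{BDM}, two lemmas lead to an inequality for $\tau$ whose constant does not depend on $n$. The difference of the coefficients $\rho^W$ is then cut into three parts, each with its own estimate. Here an exact count produces the constant $2(n+1)$ (lemma~\ref{lem-tau}). With this constant, a single splitting handles all the summands.
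\end{itemize}

The tools are standard. Formula (\ref{ibp}) is Stein's identity~\cite{Stein}. Recursions of the type (\ref{trec}) for products of quadratic forms are known; see Ghazal~\cite{Ghazal} and Bao and Ullah~\cite{BU}. For Wishart matrices with more degrees of freedom, Hillier and Kan~\cite{HK} compute matrix-valued moments, and Gaunt and Ouimet~\cite{GO} derive recursions for moments of minors from a Stein identity. Zhu~\cite[lemma 4]{Zhu} already expands $(\Xa-P)^n$ into words, which he evaluates with Isserlis' theorem. A weighted variant of the count in lemma~\ref{lem-tau} occurs in the proof of~\cite[lemma 5.3]{BDM}. Apart from (\ref{ibp}), proved above, no result of these works is used below.

\section{Matrix product moments}\label{sec-M}

\subsection{A recursion and a polynomial expansion}

Let $m\geq 0$ and $v\in\NN^m$. The map $F(x)=s_v(x)\,x$ has Jacobian matrix
$$
DF(x)=s_v(x)\,I+2\sum_{1\leq i\leq m}s_{v_{-i}}(x)\,xx'P^{v_i}.
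$$
Apply (\ref{ibp}) and multiply on the right by $P^p$. By (\ref{rank1}), the result is
\begin{equation}\label{key}
M(v,p)=t_v\,P^{p+1}+2\sum_{1\leq i\leq m}M(v_{-i},\,v_i+p+1).
\end{equation}
Induction on $m$ gives
\begin{equation}\label{subsets}
M(v,p)=\sum_{A\subset[m]}2^{|A|}\,|A|!\;t_{v_{-A}}\,P^{1+p+|A|+v(A)}.
\end{equation}
Indeed, the first term of (\ref{key}) is the term $A=\emptyset$. By the induction hypothesis, the $i$-th summand of (\ref{key}) produces the sets $A$ containing $i$, each with coefficient $2\cdot2^{|A|-1}(|A|-1)!$. A given $A$ is produced $|A|$ times, which proves (\ref{subsets}).

Collecting equal powers of $P$ gives the first formula in (\ref{poly}). In particular every matrix $M(v,p)$ commutes with $P$, so $M(v_{-i},v_i+p+1)=P^{p+1}M(v_{-i},v_i)$. For $m\geq1$ we have $t_v=\tr(M(v))$, and (\ref{key}) becomes (\ref{rec}).\qed

\subsection{Trace formulae}

The trace of (\ref{key}) reads
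\begin{equation}\label{trec}
t_{(v,p)}=t_v\,\tr(P^{p+1})+2\sum_{1\leq i\leq m}t_{v+(p+1)e_i}.
\end{equation}
Together with $t_\emptyset=1$, this determines $t_v$ as a polynomial in the traces of the powers of $P$. The solution is the known formula (see~\cite{LM})
\begin{equation}\label{cycles}
t_v=\sum_{\sigma}\;\prod_{c\ \mathrm{cycle\ of}\ \sigma}2^{|c|-1}\,\tr\big(P^{|c|+v(c)}\big),
\end{equation}
where $\sigma$ runs over the permutations of $[m]$. The right-hand side satisfies (\ref{trec}) because a permutation of $[m+1]$ arises in exactly one way from a permutation of $[m]$: either $m+1$ is added as a fixed point, or it is inserted in a cycle just after some $i\in[m]$.

\section{A non commutative binomial formula}\label{sec-W}

\subsection{Central matrix moments}

Expand $(\Xa-P)^n$ into $2^n$ signed words in the letters $\Xa$ and $P$. The word without $\Xa$ contributes $(-1)^nP^n$. A word with $k<n$ letters $P$ and $m=n-k$ letters $\Xa$ has sign $(-1)^k$, and is uniquely of the form
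$$
P^a\,(\Xa P^{v_1})\cdots(\Xa P^{v_{m-1}})\,\Xa P^b\qquad\mbox{with}\quad v\in\NN^{m-1},\quad a+|v|+b=k.
$$
Its expectation is $P^aM(v,b)=M(v,a+b)$. Each value $p$ of $a+b$ comes from $1+p$ pairs $(a,b)$, so these expectations add up to $W(n-k,k)$. This is (\ref{binom}).\qed

\subsection{Weighted matrix product moments}

Multiply (\ref{subsets}) by $1+p$ and sum over $(v,p)\in V_{m+1,n}$. Fix a set $A$ with $k$ elements and the value $l$ of $p+v(A)$. The sum of $t_{v_{-A}}$ over the coordinates outside $A$ is $\tau(m-k,n-l)$. Since $1+p$ counts the pairs with $a+b=p$, the sum of $1+p$ over the remaining variables is the cardinality of $V_{k+2,l}$, namely $\binom{k+l+1}{l}$. There are $(m)_k/k!$ choices of $A$, whence
$$
W(m+1,n)=\sum_{0\leq k\leq m}\;\sum_{0\leq l\leq n}2^k\,(m)_k\binom{k+l+1}{l}\,\tau(m-k,n-l)\,P^{1+k+l}.
$$
This is the second formula in (\ref{poly}).\qed

\section{Some moment estimates}\label{sec-est}

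\begin{lem}\label{lem-tau}
For all integers $m$ and $n$ we have $\;\tau(m+1,n)\geq2(n+1)\,\tau(m,n+1)$.
\end{lem}

\begin{proof}
The right-hand side vanishes unless $m\geq1$ and $n\geq0$. In that case, drop the first term on the right of (\ref{trec}) and sum over $(v,p)\in V_{m+1,n}$. A given $w\in V_{m,n+1}$ occurs as $v+(p+1)e_i$ once for each pair $(i,p)$ with $0\leq p<w_i$. There are $|w|=n+1$ such pairs.
\end{proof}

\begin{proof}[Proof of (\ref{mono})]
For $0\leq k\leq q$ and $l=q-k$, let
$$
c_k:=2^k(m)_k\binom{q+1}{l}\tau(m-k,n-l),\qquad
d_k:=2^k(m-1)_k\binom{q+1}{l}\tau(m-1-k,n+1-l)
$$
be the summands of $\rho^W_{m,n}(q)$ and of $\rho^W_{m-1,n+1}(q)$, and put $c_{q+1}:=0$. Then
$$
2m\,(n+1-l)\,d_k\leq(m-k)\,c_k
\qquad\mbox{and}\qquad
2m\,l\,d_k=(k+2)\,c_{k+1}.
$$
The inequality follows from $m\,(m-1)_k=(m-k)(m)_k$ and lemma~\ref{lem-tau} at $(m-1-k,\,n-l)$. The equality reads $0=0$ if $l=0$, and otherwise follows from $m\,(m-1)_k=(m)_{k+1}$ and $l\binom{q+1}{l}=(k+2)\binom{q+1}{l-1}$. Adding the two relations and summing over $k$, we get
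$$
2m(n+1)\sum_{0\leq k\leq q}d_k\;\leq\sum_{0\leq k\leq q}(m-k)\,c_k+\sum_{1\leq k\leq q}(k+1)\,c_k\;\leq\;(m+1)\sum_{0\leq k\leq q}c_k .
$$
This is the first inequality in (\ref{mono}). The second follows from (\ref{poly}), since $P^{1+q}\geq0$.

When $q=m+n$, the only non zero summands are $c_m$ and $d_{m-1}$. The equality above, with $k=m-1$ and $l=n+1$, says that $2m(n+1)\,d_{m-1}=(m+1)\,c_m$. Theorem~\ref{theo-1} is now proved.
\end{proof}

\begin{proof}[Proof of (\ref{est})]
For the exponent $0$ the estimate reads $I\leq2I$. Consider (\ref{binom}) with an exponent $N\geq1$. The term of index $0$ is $W(N,0)=\EE[\Xa^N]$. For $1\leq k<N/2$, by (\ref{mono}) and (\ref{const}), the terms of indices $2k-1$ and $2k$ add up to
$$
-W(N-2k+1,2k-1)+W(N-2k,2k)\;\leq\;-\Big(1-\frac1{2k}\Big)\,W(N-2k+1,2k-1).
$$
If $N$ is odd, the only remaining term is $-P^N$. If $N$ is even, what remains is $P^N-W(1,N-1)=-(N-1)P^N$. This gives both estimates, and theorem~\ref{theo-2} is proved.
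\end{proof}

\end{document}
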